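\documentclass[10pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{stmaryrd}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{A short proof of the generalized distorted greedy bound\\ via shifting and scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the generalized distorted greedy algorithm, which Lai and Choi introduced to select coordinate partitions of multivariate Markov chains. For a non-negative monotone $k$-submodular $g$ and a non-negative modular $c$, they proved that its output has value at least $(1-e^{-1})g(\mathbf{OPT})-c(\mathbf{OPT})$. We give a short proof of this bound from the definitions. After $g$ is shifted to vanish at the optimum, the theorem is the $m$-fold iterate of one inequality about an ordinary, undistorted greedy step, where $m$ is the cardinality budget. The argument also shortens the analysis of Harshaw, Feldman, Ward and Karbasi for $k=1$, and it gives a bound for $g$ of arbitrary sign.
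\end{abstract}

\section{Introduction}

Consider pairwise disjoint subsets $V_1,\ldots,V_k$ of a finite set $U$. We wish to choose $S_j\subseteq V_j$, with at most $m$ elements in total, so that $\mathbf S=(S_1,\ldots,S_k)$ maximizes $g(\mathbf S)-c(\mathbf S)$. Here $g$ is monotonically non-decreasing and $k$-submodular, and $c$ is non-negative and modular; Section~\ref{sec:prelim} recalls these terms. Lai and Choi \cite{LC} arrived at this problem through information-theoretic model reduction for multivariate Markov chains. Their guarantees for partition selection all rest on Theorem 2.13 of \cite{LC}: if $g(\emptyset)\ge0$, then the output $\mathbf S_m$ of the generalized distorted greedy algorithm satisfies
\begin{align}\label{eq:LC}
    g(\mathbf S_m)-c(\mathbf S_m)\ \ge\ (1-e^{-1})\,g(\mathbf{OPT})-c(\mathbf{OPT}).
\end{align}
How much of the $k$-submodular structure does \eqref{eq:LC} use? And must the time-dependent weights of the algorithm be carried through its analysis?

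For $k=1$ and $c=0$, the bound is the classical theorem of Nemhauser, Wolsey and Fisher \cite{NWF}. Guarantees with a modular term go back to Sviridenko, Vondr\'ak and Ward \cite{SVW}. Feldman \cite{F} introduced the time-dependent distortion, and Harshaw, Feldman, Ward and Karbasi \cite{HFWK} gave the discrete algorithm and proved \eqref{eq:LC} for $k=1$. Their potential function argument underlies both the proof in \cite{LC} and the refined analysis of Deng et al.\ \cite{DKMPVZ}.

This paper offers the following.
\begin{itemize}
    \item \textbf{A proof of \eqref{eq:LC} from one undistorted step.} We treat the same algorithm, for all $k$ and $m$ and with arbitrary tie-breaking. The only estimate is Lemma~\ref{lem:step}, which involves no tuples, no iteration index and no time-dependent weights. No outside result is used.
    \item \textbf{Known refinements from the same lemma.} The weakly submodular bound of \cite{HFWK} and the family of bounds in \cite{DKMPVZ} each take a few more lines. The proof also shows how \eqref{eq:LC} must be modified when $g(\emptyset)<0$.
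\end{itemize}

\paragraph{Relation to \cite{HFWK} and \cite{LC}.}
The simplest earlier argument that we know is that of \cite{HFWK}, for $k=1$. It introduces two families of auxiliary functions, $\Phi_i$ and $\Psi_i$, and has three stages:
\begin{enumerate}
    \item[(a)] an identity for the increments of $\Phi_i$, proved separately for accepted and rejected elements;
    \item[(b)] a weighted comparison of $\Psi_i$ with the optimum;
    \item[(c)] the summation of a geometric series.
\end{enumerate}
The proof in \cite{LC} repeats these stages for tuples. Within (b), it also applies an imported lemma to each block and then merges the $k$ blocks one after another.

Three observations remove all of this except an unweighted form of (b). First, every element has just one admissible label, so the blocks need never be separated or merged. Second, each iteration is an ordinary greedy step for a multiple of $g$. The hypotheses of our lemma are invariant under scaling, and its conclusion for one iteration ends in the objective of the preceding one, so (a) is not needed. Third, the algorithm ignores additive constants in $g$. We may therefore normalize $g$ to vanish at the optimum, which removes (c).

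The ingredients have precedents. The submodularity of a $k$-submodular function on each orthant is standard, see Ward and \v{Z}ivn\'y \cite{WZ}. The estimate in Lemma~\ref{lem:step} is the comparison argument of \cite{NWF} with costs included, and our normalization corresponds to tracking the gap to the optimum in the textbook analysis of the greedy algorithm. The expressions $q^{m-i}g-c$ that appear when the lemma is iterated are the distorted objectives of \cite{F,HFWK}, formed from the shifted function. Our contribution is the shorter derivation obtained by combining these ideas.

Section~\ref{sec:prelim} fixes notation and states the algorithm and the theorem. Section~\ref{sec:proof} contains the entire proof. Section~\ref{sec:further}, which is not needed for \eqref{eq:LC}, derives the refinements.

\section{Preliminaries}\label{sec:prelim}

\subsection{Submodular and $k$-submodular functions}

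Let $U$ be a finite ground set, let $k,m\ge1$ be integers, and write $\llbracket k\rrbracket:=\{1,\ldots,k\}$. A set function $h$ is \textbf{submodular} if $h(S)+h(T)\ge h(S\cap T)+h(S\cup T)$ for all $S,T$. It is \textbf{monotonically non-decreasing} if $h(S)\le h(T)$ whenever $S\subseteq T$.

We write $(k+1)^U$ for the family of tuples $\mathbf S=(S_1,\ldots,S_k)$ of pairwise disjoint subsets of $U$, and $\emptyset$ for the tuple of empty sets. We put $\mathrm{supp}(\mathbf S):=\bigcup_j S_j$, and $\mathbf S\preceq\mathbf T$ means that $S_j\subseteq T_j$ for every $j$. A function $g:(k+1)^U\to\mathbb R$ is \textbf{$k$-submodular} if
\[
    g(\mathbf S)+g(\mathbf T)\ge g(\mathbf S\sqcap\mathbf T)+g(\mathbf S\sqcup\mathbf T)
\]
for all $\mathbf S,\mathbf T$, where
\[
    (\mathbf S\sqcap\mathbf T)_j:=S_j\cap T_j,\qquad
    (\mathbf S\sqcup\mathbf T)_j:=(S_j\cup T_j)\setminus\bigcup_{l\ne j}(S_l\cup T_l).
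\]
It is \textbf{monotonically non-decreasing} if $g(\mathbf S)\le g(\mathbf T)$ whenever $\mathbf S\preceq\mathbf T$. For $u\notin\mathrm{supp}(\mathbf S)$, the change in $g$ caused by adding $u$ to $S_j$ is denoted by $\Delta_{u,j}g(\mathbf S)$.

Throughout, $c$ is \textbf{non-negative and modular} with $c(\emptyset)=0$. That is, $c(S)=\sum_{u\in S}c_u$ with all $c_u\ge0$, and $c(\mathbf S):=c(\mathrm{supp}(\mathbf S))$.

\subsection{The generalized distorted greedy algorithm and its lower bound}

Fix $\mathbf V=(V_1,\ldots,V_k)\in(k+1)^U$. We call $\mathbf S$ \textbf{feasible} if $\mathbf S\preceq\mathbf V$ and $|\mathrm{supp}(\mathbf S)|\le m$, and we let $\mathbf{OPT}$ be a feasible maximizer of $g-c$. Set
\[
    q:=1-\frac1m,
\]
with the convention $0^0:=1$. Algorithm~\ref{alg:gdg} is Algorithm 3 of \cite{LC}, with the iterations numbered from $1$.

\begin{algorithm}[h]
\caption{\textbf{Generalized distorted greedy algorithm (Algorithm 3 of \cite{LC})}}\label{alg:gdg}
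\begin{algorithmic}[1]
\Require $g$, $c$, $m$, $\mathbf V$
\State $\mathbf S_0\gets\emptyset$
\For{$i=1$ to $m$}
    \State Give each pair $(j,u)$ with $j\in\llbracket k\rrbracket$, $u\in V_j\setminus S_{i-1,j}$ the score $q^{m-i}\Delta_{u,j}g(\mathbf S_{i-1})-c_u$
    \State $\mathbf S_i\gets\mathbf S_{i-1}$
    \If{some pair has a positive score}
        \State Take any pair $(j,u)$ of highest score and add $u$ to $S_{i,j}$
    \EndIf
\EndFor
\State \textbf{Output:} $\mathbf S_m=(S_{m,1},\ldots,S_{m,k})$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Lower bound for Algorithm~\ref{alg:gdg} (cf.\ Theorem 2.13 of \cite{LC})]\label{thm:main}
Let $g$ be monotonically non-decreasing and $k$-submodular. For every feasible $\mathbf O$, the output of Algorithm~\ref{alg:gdg} satisfies
\begin{align}\label{eq:main}
    g(\mathbf S_m)-c(\mathbf S_m)\ \ge\ (1-q^m)\,g(\mathbf O)+q^m g(\emptyset)-c(\mathbf O).
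\end{align}
In particular, \eqref{eq:LC} holds whenever $g(\emptyset)\ge0$.
\end{theorem}

\section{Proof of the lower bound via a single greedy step}\label{sec:proof}

Let $W$ be a finite set and $h:2^W\to\mathbb R$. We call $S\to S'$ a \textbf{greedy step} for $h-c$ if $S'$ maximizes $h-c$ among $S$ and its one-element extensions in $W$.

\begin{lemma}[Lower bound for one greedy step]\label{lem:step}
Let $h$ be monotonically non-decreasing and submodular, and let $O\subseteq W$ satisfy $|O|\le m$ and $h(O)\ge0$. Every greedy step $S\to S'$ for $h-c$ satisfies
\[
    h(S')-c(S')\ \ge\ q\,h(S)-c(S)-\frac1m\,c(O).
\]
\end{lemma}

\begin{proof}
Let $\delta\ge0$ be the increase of $h-c$ in this step. Add the elements of $O\setminus S$ to $S$ one at a time. When $u$ joins the current set $T\supseteq S$, submodularity for the pair $T$, $S\cup\{u\}$ and the choice of $S'$ give
\[
    h(T\cup\{u\})-h(T)\ \le\ h(S\cup\{u\})-h(S)\ \le\ \delta+c_u.
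\]
There are at most $m$ additions, so
\begin{align}\label{eq:step}
    0\ \le\ h(O)\ \le\ h(S\cup O)\ \le\ h(S)+m\delta+c(O).
\end{align}
Hence $\delta\ge-\frac1m h(S)-\frac1m c(O)$. Adding $h(S)-c(S)$ to both sides gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since the $V_j$ are disjoint, $\mathbf S\mapsto\mathrm{supp}(\mathbf S)$ identifies the tuples $\mathbf S\preceq\mathbf V$ with the subsets of $W:=\mathrm{supp}(\mathbf V)$, and it turns $\preceq,\sqcap,\sqcup$ into $\subseteq,\cap,\cup$. Thus $g$ is a monotonically non-decreasing submodular function on $2^W$, and iteration $i$ is by definition a greedy step for $q^{m-i}g-c$.

Adding a constant to $g$ leaves the algorithm unchanged and adds that constant to both sides of \eqref{eq:main}. We may therefore assume $g(\mathbf O)=0$. Lemma~\ref{lem:step}, applied to $h=g,\,qg,\,\ldots,\,q^{m-1}g$ in turn, gives
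\begin{align*}
    g(\mathbf S_m)-c(\mathbf S_m)
    \ \ge\ q\,g(\mathbf S_{m-1})-c(\mathbf S_{m-1})-\frac1m\,c(\mathbf O)
    \ \ge\ \cdots\ \ge\ q^m g(\emptyset)-c(\mathbf O),
\end{align*}
which is \eqref{eq:main}.

Finally, if the original function has $g(\emptyset)\ge0$, then $g(\mathbf{OPT})\ge0$ by monotonicity. Since $q^m\le e^{-1}$, taking $\mathbf O=\mathbf{OPT}$ in \eqref{eq:main} yields \eqref{eq:LC}.
\end{proof}

Intuitively, the lemma explains where the distortion comes from. Its guarantee for $g-c$ after the last step is expressed through $qg-c$ before that step. The preceding step should therefore be greedy for $qg-c$, the one before it for $q^2g-c$, and so on.

\section{Further lower bounds from the same argument}\label{sec:further}

We continue to identify tuples $\mathbf S\preceq\mathbf V$ with subsets of $W$.

\subsection{Weakly submodular functions}

The analysis in \cite{HFWK} extends beyond submodular functions, and ours extends equally far. For $\gamma\in(0,1]$, a monotonically non-decreasing $h$ is \textbf{$\gamma$-weakly submodular} if, for all $S,T\subseteq W$,
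\[
    \gamma\big(h(S\cup T)-h(S)\big)\le\sum_{u\in T\setminus S}\big(h(S\cup\{u\})-h(S)\big).
\]

\begin{corollary}[Weakly submodular bound (Theorem 3 of \cite{HFWK})]
Let $g$ be $\gamma$-weakly submodular on $2^W$ with $g(\emptyset)\ge0$, and run Algorithm~\ref{alg:gdg} with $1-\gamma/m$ in place of $q$. For every feasible $\mathbf O$,
\[
    g(\mathbf S_m)-c(\mathbf S_m)\ \ge\ (1-e^{-\gamma})\,g(\mathbf O)-c(\mathbf O).
\]
\end{corollary}

\begin{proof}
In place of \eqref{eq:step}, the definition gives $-\gamma h(S)\le\gamma(h(S\cup O)-h(S))\le m\delta+c(O)$. So Lemma~\ref{lem:step} holds with $1-\gamma/m$ in place of $q$. Weak submodularity is preserved by shifts and by non-negative scaling, so \eqref{eq:main} follows as before. It remains to use $(1-\gamma/m)^m\le e^{-\gamma}$.
\end{proof}

\subsection{A family of simultaneous lower bounds}

We return to $q=1-1/m$. Comparing with $\mathbf O$ during only the last $t$ iterations gives a bound for each $t$.

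\begin{corollary}[Simultaneous bounds (cf.\ Theorem 3.1 of \cite{DKMPVZ})]
In the setting of Theorem~\ref{thm:main}, suppose that $g(\emptyset)\ge0$. For every feasible $\mathbf O$ and every $t\in\{0,\ldots,m\}$,
\[
    g(\mathbf S_m)-c(\mathbf S_m)\ \ge\ (1-q^t)\,g(\mathbf O)-\frac tm\,c(\mathbf O).
\]
\end{corollary}

\begin{proof}
In the last $t$ iterations, apply Lemma~\ref{lem:step} with $h=q^{m-i}(g-g(\mathbf O))$. This gives
\[
    g(\mathbf S_m)-c(\mathbf S_m)\ \ge\ (1-q^t)\,g(\mathbf O)-\frac tm\,c(\mathbf O)+\big[q^t g(\mathbf S_{m-t})-c(\mathbf S_{m-t})\big].
\]
In the first $m-t$ iterations, apply it with $h=q^{m-i}g$ and with $\emptyset$ in the role of $O$. This shows that the bracket is at least $q^m g(\emptyset)\ge0$.
\end{proof}

For $\beta\in[0,1]$, the choice $t=\lceil\beta m\rceil$ gives the lower bound $(1-e^{-\beta})g(\mathbf O)-(\beta+1/m)c(\mathbf O)$ of \cite{DKMPVZ}.

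\subsection{$k$-supermodular minimization}

Sections 5.3 and 6.3 of \cite{LC} run the algorithm with $c=0$ and $g=-D$, where $D\ge0$ is a distance to independence or to stationarity of a factorized Markov chain. There $g(\emptyset)$ is in general negative, so \eqref{eq:LC} does not apply. The bound \eqref{eq:main} has no sign condition.

\begin{corollary}
Let $-D$ be monotonically non-decreasing and $k$-submodular, and run Algorithm~\ref{alg:gdg} with $g=-D$ and $c=0$. Then
\[
    D(\mathbf S_m)\ \le\ (1-e^{-1})\,D(\mathbf{OPT})+e^{-1}D(\emptyset).
\]
\end{corollary}

\begin{proof}
By \eqref{eq:main}, $D(\mathbf S_m)-D(\mathbf{OPT})\le q^m\big(D(\emptyset)-D(\mathbf{OPT})\big)$. The last factor is non-negative, and $q^m\le e^{-1}$.
\end{proof}

The corresponding corollaries of \cite{LC} omit the term $e^{-1}D(\emptyset)$. It cannot be dropped when $D(\mathbf{OPT})>0$, because $\mathbf S_m$ is feasible and hence $D(\mathbf S_m)\ge D(\mathbf{OPT})$.

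\end{document}
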